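# Minimax Estimation of a Space-Varying Diffusion Coefficient over One-Dimensional Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network of $N$ nodes can estimate the time-invariant coefficient of a one-dimensional heat equation, at the nodes and between them. Each node applies a point source bounded by $1/N$ and observes the field for a time $T$ in white noise of fixed intensity. For coefficients with $s$ bounded derivatives, sufficiently large $N$, and $T\ge\log^2N$, we show that the minimax mean-square error over all placements, feedback inputs and estimators is, up to constant factors,

$$(NT)^{-\frac{2s}{2s+3}}+\Big[N\log\big(e+T/N^{2s+4}\big)\Big]^{-2s}.$$

The error thus passes through a polynomial regime, a plateau, and a regime in which the network resolves about $N\log T$ basis functions. The last regime is attained by placing nodes in close pairs, with a gap that depends on $T$, and processing data in groups of four neighbors. Equispaced nodes never leave the plateau, because distinct coefficients can produce identical data for every input.

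## I. Introduction

Diffusion strategies allow networked agents to estimate a common parameter from streaming data [2]. Abdolee, Champagne and Sayed [1] adapted them to parameters that depend on position. Their motivating problem is the identification of the coefficient $\theta(x)$ of a heat equation by $N$ equispaced nodes. They discretize the equation, expand the resulting parameters in $N_b$ basis functions, and analyze a least-mean-squares (LMS) algorithm under independent regressors. One purpose of the expansion is to estimate the parameters where there are no sensors.

In that regression model a node constrains each expanded function at a single point, so the coefficients cannot be identified once $N_b>N$. The physical measurements, however, depend on the whole medium between the nodes. This leaves a basic question open: how many basis functions can $N$ nodes actually learn, and how long does it take?

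Related questions have been studied in several settings. Stationary problems are treated in [3], [4], and with finitely many sensors and deterministic errors in [5]. Uniqueness from boundary or spectral data is classical [6], [7], and reconstruction from sparse temperature readings is considered in [8]. Statistical rates are known for stochastic heat equations observed at fine spatial resolution [9], [10]. Logarithmic limits occur in the Calderón problem [11]–[13], and a thermodynamic argument gives a logarithmic resolution limit in thermography [14]. For the linear problem of recovering an initial field in a known medium, Lu and Vetterli [15] showed that temporal samples can replace spatial ones under suitable nonuniform placements; see also [16]. To our knowledge, matching bounds in both $N$ and $T$ have not been obtained for the nonlinear coefficient problem with dynamic point data.

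We obtain such bounds for a time-invariant coefficient in one dimension, with bounded sources located at the nodes. The lower bound covers every placement and every centralized feedback strategy. It rests on pairs of media whose transfer matrices agree to high order. The upper bound beyond the plateau rests on a stability inequality involving only four nodes. We also determine the minimax error of the equispaced network of [1], and show that it does not tend to zero as $T\to\infty$.

Section II states the model and Section III describes two algorithms. Section IV contains the results, the main one being Theorem 4. Section V concludes, and the longer proofs are in the appendices.

*Notation:* Measurements and noise are written in boldface, estimates carry a hat, and $i=\sqrt{-1}$. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_p$ the $L^p$ norm. For matrices, $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may change from line to line. They, and all numbered constants, depend only on the parameters $s,\theta_\pm,R,\sigma$ below. We write $A\asymp B$ when $cB\le A\le CB$.

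## II. Modeling and Problem Formulation

Let $X=\{x_1<\dots<x_N\}\subset(0,1)$ be the node positions. The field obeys

$$\partial_tf=\partial_x\big(\theta(x)\partial_xf\big)+\sum_{k=1}^Nq_k(t)\,\delta_{x_k},\qquad f(0,t)=f(1,t)=f(x,0)=0. \tag{1}$$

Node $k$ applies the input $q_k$ and observes

$$d\boldsymbol z_k(t)=f(x_k,t)\,dt+\sigma\,d\boldsymbol n_k(t),\qquad 0\le t\le T, \tag{2}$$

where the $\boldsymbol n_k$ are independent standard Brownian motions. This is the continuous-time form of the physical model in [1], with the sources placed at the nodes.

**Assumption 1.** An integer $s\ge1$ and numbers $0<\theta_-<\theta_+$, $R>0$, $\sigma>0$ are fixed and known.

1. The coefficient belongs to $\Theta=\{\theta\in W^{s,\infty}(0,1):\ \theta_-\le\theta\le\theta_+,\ \|\theta^{(s)}\|_\infty\le R\}$.
2. Each $q_k$ is a progressively measurable function of the observations of all nodes, and $|q_k(t)|\le1/N$. ■

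The second condition keeps the total source strength bounded as the network grows. We measure performance by the minimax mean-square deviation

$$\eta(X,T)=\inf_{q,\hat\theta}\ \sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2,\qquad \eta^o(N,T)=\inf_{|X|=N}\eta(X,T).$$

It is convenient to work with $r=1/\theta$, which takes values in $[r_-,r_+]=[1/\theta_+,1/\theta_-]$. Errors in $r$ and in $\theta$ are comparable. By interpolation and the chain rule, there is a constant $R_1$ with $\|r'\|_\infty,\|r^{(s)}\|_\infty\le R_1$ for all $\theta\in\Theta$.

Let $g(x,y;t)\ge0$ be the Dirichlet heat kernel, so that $f(x_k,\cdot)=\sum_lg(x_k,x_l;\cdot)*q_l$. Denote its Laplace transform in time by $G(x,y;\lambda)$, $\operatorname{Re}\lambda\ge0$. This function is symmetric in $x,y$, and

$$G(x,y;0)=\frac{\int_0^xr\,\int_y^1r}{\int_0^1r},\qquad x\le y. \tag{3}$$

The Dirichlet eigenvalues of $-\partial_x\theta\partial_x$ are at least $\pi^2\theta_-$. The eigenfunction expansion and the Cauchy–Schwarz inequality therefore give

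$$\int_t^\infty g(x,y;t')\,dt'\le e^{-\pi^2\theta_-t}\sqrt{G(x,x;0)G(y,y;0)}\le Ce^{-ct}. \tag{4}$$

In particular the drift in (2) is bounded, and Girsanov's theorem defines the law of the observations for every feedback strategy.

Away from $y$, the function $F=G(\cdot,y;\lambda)$ and its flux $J=\theta F'$ satisfy

$$F'=rJ,\qquad J'=\lambda F. \tag{5}$$

At $y$, $F$ is continuous and $J$ jumps by $-1$.

The *transfer matrix* $\Phi(\lambda)$ of an interval $[a,b]$ maps $(F,J)^T(a)$ to $(F,J)^T(b)$ for solutions of (5). It is entire in $\lambda$ and has determinant one. We write $S(a,b;\lambda)=\Phi_{12}(\lambda)$.

Let $F_L,F_R$ solve (5) and vanish at $0$ and $1$ respectively, with $\theta(F_L'F_R-F_LF_R')=1$. For $\operatorname{Re}\lambda\ge0$ they have no zeros in $(0,1)$. For $a\le b$ we have $G(a,b)=F_L(a)F_R(b)$ and $S(a,b)=F_R(a)F_L(b)-F_L(a)F_R(b)$. Hence

$$S(a,b;\lambda)=\frac{G(a,a;\lambda)G(b,b;\lambda)-G(a,b;\lambda)^2}{G(a,b;\lambda)}. \tag{6}$$

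*Remark 1.* Nodes at $a$ and $b$ can measure the right-hand side of (6), while the left-hand side depends only on the medium between them. This exact relation takes the place of the finite-difference regression in [1]. ■

## III. Distributed Estimation Strategies

### A. Equispaced Nodes

Let $x_k=k\Delta x$ with $\Delta x=1/(N+1)$. We use two static experiments. In the first, the nodes in $(1/5,2/5)$ apply the input $1/N$; let $Q$ be their total input. In the second, the nodes in $(3/5,4/5)$ do so. Let $F_1,F_2$ be the two steady states.

The flux $\theta F_1'$ equals a constant $\alpha_1$ on $[0,1/5]$ and equals $\alpha_1-Q$ on $[2/5,1]$. The flux $\theta F_2'$ equals a constant $\alpha_2$ on $[0,3/5]$. Put $I_1=[0,1/5]$, $I_2=[2/5,3/5]$ and $\rho_j=\int_{I_j}F_1'\big/\int_{I_j}F_2'$. Then $\rho_1=\alpha_1/\alpha_2$ and $\rho_2=(\alpha_1-Q)/\alpha_2$, so that

$$r=\frac{\rho_1-\rho_2}{Q}F_2'\ \text{ on }[0,\tfrac35],\qquad r=\frac{\rho_1-\rho_2}{Q\rho_2}F_1'\ \text{ on }[\tfrac35,1]. \tag{7}$$

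**Algorithm 1: Static probing**

1. Run each experiment for a time $T/2$. Each node averages its observations over the second half of each experiment.
2. Divide each fifth of $[0,1]$ into blocks of equal length $h\asymp\max\{1/N,(NT)^{-1/(2s+3)}\}$, each containing at least $s+1$ nodes.
3. On each block, fit polynomials $\hat F_1,\hat F_2$ of degree at most $s$ to the averages by least squares.
4. Substitute their blockwise derivatives into $\rho_1$, $\rho_2$ and (7), and clip to $[r_-,r_+]$ to obtain $\hat r$. If a denominator vanishes, take $\hat r=r_-$. Return $\hat\theta=1/\hat r$.

Apart from the local fits, only four sums need to be relayed along the network.

### B. Paired Nodes

Divide $[0,1]$ into $\lfloor N/4\rfloor$ cells of width $H\asymp1/N$. A parameter $M\ge M_0$ sets the resolution within a cell. With the constants $c_0,C_1,M_0$ of Theorem 3, define

$$\delta=\frac{c_0}M,\quad (y_1,\dots,y_4)=(\delta,\,2\delta,\,1-2\delta,\,1-\delta),\quad K=\lceil C_1M\rceil,\quad \lambda_j=\frac{ijM^2}{K}\ \ (1\le j\le K). \tag{8}$$

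The cell $[x_0,x_0+H]$ receives four nodes, at $x_0+Hy_k$. The at most three remaining nodes are placed arbitrarily. The rescaled coefficient $y\mapsto r(x_0+Hy)$ belongs to

$$\mathcal R=\big\{r:[0,1]\to[r_-,r_+]\ :\ \|r'\|_\infty\le R_1H,\ \|r^{(s)}\|_\infty\le R_1H^s\big\}.$$

**Algorithm 2: Harmonic probing**

1. Divide $[0,T]$ into $KN$ equal slots $\mathcal T_{j,p}$, $1\le j\le K$, $1\le p\le N$. Let $\omega_j=|\lambda_j|/H^2$. During $\mathcal T_{j,p}$, node $l$ applies $q_l(t)=N^{-1}\cos(\omega_jt+2\pi lp/N)$.
2. For each $j$ and each node $l$ of its own cell, node $k$ accumulates
$$\hat\Gamma_{kl}(j)=\frac{2NK}{TH}\sum_{p=1}^N\int_{\mathcal T_{j,p}}e^{-i(\omega_jt+2\pi lp/N)}\,d\boldsymbol z_k(t).$$
3. The nodes of each cell, relabeled $1,\dots,4$, form $\hat S_{kl}(j)=(\hat\Gamma_{kk}\hat\Gamma_{ll}-\hat\Gamma_{kl}^2)/\hat\Gamma_{kl}$ for $k<l$, taking zero if it is undefined. They project it onto the smallest disc about the origin that contains $S_r(y_k,y_l;\lambda_j)$ for all $r\in\mathcal R$.
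4. Each cell selects
$$\hat r\in\arg\min_{r\in\mathcal R}\ \max_{j,\ k<l}\big|S_r(y_k,y_l;\lambda_j)-\hat S_{kl}(j)\big| \tag{9}$$
and returns $\hat\theta(x_0+Hy)=1/\hat r(y)$.

*Remark 2.* Each node stores $4K$ running correlations, and no data pass between cells. A measurable minimizer in (9) exists because $\mathcal R$ is compact in $C[0,1]$ and the misfit is continuous. The fit is nonlinear, and we make no claim about its computational cost. ■

## IV. Performance Analysis

Assumption 1 holds throughout, $N_0$ is a sufficiently large constant, and

$$L=\log\big(e+T/N^{2s+4}\big).$$

### A. Arbitrary Networks

We begin with a limit that no placement, input or estimator can overcome.

**Theorem 1.** *For every $N\ge1$, every placement $X$ of $N$ nodes, and every $T\ge1$,*

$$\eta(X,T)\ge c\Big[(NT)^{-\frac{2s}{2s+3}}+(NL)^{-2s}\Big].$$

*Proof.* See Appendix B. ■

### B. Equispaced Networks

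The uniform grid has an additional obstruction, which is a nonlinear counterpart of the aliasing in [15].

**Theorem 2.** *Let $X=\{k\Delta x:1\le k\le N\}$ with $\Delta x=1/(N+1)$.*

*(a) If $\theta$ has period $\Delta x$, then $\theta(x)$ and $\theta(1-x)$ give the same law of the observations under every input strategy.*

*(b) For $N\ge N_0$ and $T\ge\log^2N$,*

$$\eta(X,T)\asymp(NT)^{-\frac{2s}{2s+3}}+N^{-2s},$$

*and Algorithm 1 attains this order.*

*Proof.* Let $\Phi$ be the transfer matrix of one period. Put $G_{kl}=G(x_k,x_l;\lambda)$ and $G_{0l}=G_{N+1,l}=0$. Propagating (5) one period in each direction from $x_k$, and using the jump of $J$, we obtain

$$(\Phi_{11}+\Phi_{22})G_{kl}-G_{k-1,l}-G_{k+1,l}=\Phi_{12}\,\mathbb 1_{\{k=l\}}.$$

For $\operatorname{Re}\lambda\ge0$ we have $\Phi_{12}\ne0$. This identity then shows that the tridiagonal matrix on the left is invertible, and it determines $(G_{kl})$. Reflection replaces $\Phi$ by $\operatorname{diag}(1,-1)\,\Phi^{-1}\operatorname{diag}(1,-1)$, which exchanges $\Phi_{11}$ and $\Phi_{22}$ and preserves $\Phi_{12}$. This proves (a).

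For a small constant $\nu>0$, the functions $\frac12(\theta_-+\theta_+)\pm\nu(\Delta x)^s\sin(2\pi x/\Delta x)$ lie in $\Theta$ and are reflections of each other. Hence $\eta(X,T)\ge cN^{-2s}$. Together with Theorem 1, this gives the lower bound in (b). The upper bound is proved in Appendix C. ■

*Remark 3.* The floor $N^{-2s}$ applies to every algorithm that uses these data, including diffusion LMS with any basis, step-sizes and combination matrices. ■

### C. Paired Networks

Close pairs break the reflection symmetry. The next result shows that two pairs determine the medium between them down to the scale of the gap within a pair.

**Theorem 3.** *There are constants $c_0\in(0,1)$, $C_1$, $M_0$ and $C$ with the following property. Let $M\ge M_0$, use the notation (8), and let $r,\tilde r:[0,1]\to[r_-,r_+]$ have Lipschitz constants at most $c_0$. Then*

$$\|r-\tilde r\|\le\frac CM\|r'-\tilde r'\|+e^{CM}\mathcal D,\qquad \mathcal D=\max_{j,\ k<l}\big|(S_r-S_{\tilde r})(y_k,y_l;\lambda_j)\big|. \tag{10}$$

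*Proof.* See Appendix D. ■

The Lipschitz condition holds on all of $\mathcal R$ once $N\ge N_0$. In Appendix E we deduce that, for $N\ge N_0$, $M\ge M_0$ and $T\ge N^2$, Algorithm 2 satisfies

$$\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\le C(NM)^{-2s}+e^{C_2M}\frac{N^4}T. \tag{11}$$

### D. The Minimax Law

**Theorem 4.** *Under Assumption 1, for all $N\ge N_0$ and $T\ge\log^2N$,*

$$\eta^o(N,T)\asymp(NT)^{-\frac{2s}{2s+3}}+\Big[N\log\big(e+T/N^{2s+4}\big)\Big]^{-2s}.$$

*Proof.* The lower bound is Theorem 1. If $L\le\max\{2,2C_2M_0\}$, the upper bound follows from Theorem 2(b). Otherwise, run Algorithm 2 with $M=L/(2C_2)$. Since $T=(e^L-e)N^{2s+4}\ge\frac12e^LN^{2s+4}$, the right-hand side of (11) is at most

$$C(NL)^{-2s}+2N^{-2s}e^{-L/2}\le C(NL)^{-2s}.\qquad\blacksquare$$

Approximating the members of $\Theta$ by $N_b$ Chebyshev polynomials leaves a worst-case squared error of order $N_b^{-2s}$. We may therefore regard $(\eta^o)^{-1/(2s)}$ as the number of basis functions that the network resolves. Its order is as follows.

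| Observation time | Best placement | Equispaced nodes |
|---|---|---|
| $\log^2N\le T\le N^{2s+2}$ | $(NT)^{1/(2s+3)}$ | $(NT)^{1/(2s+3)}$ |
| $N^{2s+2}\le T\le N^{2s+4}$ | $N$ | $N$ |
| $T\ge N^{2s+4}$ | $N\log(e+T/N^{2s+4})$ | $N$ |

When $\theta$ has an exact finite expansion, a fixed network attains the parametric rate even if $N_b>N$.

**Corollary 1.** *Let $N\ge N_0$ and $N_b\ge1$. There is a placement, independent of $T$, such that for every $T\ge N^2$ harmonic probing followed by a centralized fit achieves*

$$\mathbb E\|\hat\theta-\theta\|^2\le e^{C(1+N_b^2/N)}N^4/T$$

*for all polynomials $\theta\in\Theta$ of degree less than $N_b$.*

*Proof.* See Appendix E. ■

## V. Conclusion

For a time-invariant coefficient in one dimension, with bounded sources at the nodes, we determined the minimax error up to constant factors for $N\ge N_0$ and $T\ge\log^2N$. Equispaced nodes are optimal in order until $T\asymp N^{2s+4}$, but in the worst case they never resolve more than order $N$ basis functions. Paired nodes with local processing gain a further logarithmic factor in resolution, and no centralized feedback strategy gains more. The results do not cover time-varying coefficients, sources away from the nodes, or higher dimensions.

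## Appendix A: Green's Function Estimates

Write $\lambda=\zeta^2$ and $v=(\zeta F,J)^T$. Then (5) becomes

$$v'=\zeta\begin{bmatrix}0&r\\1&0\end{bmatrix}v.$$

Its transfer matrix over $[a,a+h]$ is $\Psi=\Lambda\Phi\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(\zeta,1)$. Picard iteration gives $\Psi=\sum_{j\ge0}\zeta^j\Psi_j$ with $\Psi_0=I$. The matrices $\Psi_j$ are real, diagonal for even $j$, and antidiagonal for odd $j$. Marking the quantities of a second coefficient by a tilde, we have for $j\ge1$

$$\|\Psi_j\|\le\frac{(Ch)^j}{j!},\qquad \|\Psi_j-\tilde\Psi_j\|\le\frac{(Ch)^{j-1}}{(j-1)!}\int_a^{a+h}|r-\tilde r|. \tag{12}$$

Two solutions satisfy $(F\tilde J-J\tilde F)'=(r-\tilde r)J\tilde J$, a one-dimensional form of the identity used in [11]. Let $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Since $\Psi^T\Omega\Psi=\Omega$, integration gives

$$\zeta\int_a^{a+h}(r-\tilde r)J\tilde J=v(a)^T\Psi^T\Omega(\tilde\Psi-\Psi)\tilde v(a). \tag{13}$$

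Now let $J_x$ and $\tilde J_y$ be the fluxes of $G(\cdot,x;\lambda)$ and $\tilde G(\cdot,y;\lambda)$. Integrating over $[0,1]$ and accounting for the two jumps gives

$$(G-\tilde G)(x,y;\lambda)=\int_0^1(r-\tilde r)J_x\tilde J_y. \tag{14}$$

**Lemma 1.** *Let $\zeta^2=i\omega$ with $\omega\ne0$ real and $\operatorname{Re}\zeta>0$, and let $F=G(\cdot,y;i\omega)$. Then*

$$|v(x)|\le Ce^{-c|\zeta||x-y|}. \tag{15}$$

*If $x,y\in[d,1-d]$ and $0<d\le1/|\zeta|$, then also*

$$|F(x)|\ge c|\zeta|d^2e^{-C|\zeta||x-y|}. \tag{16}$$

*Proof.* Put $V=|v|^2$ and $P=\operatorname{Re}(J\,\overline{\zeta F})$. Since $\operatorname{Re}\zeta=|\zeta|/\sqrt2$, away from $y$ we have

$$P'=\operatorname{Re}\zeta\,\big(|\zeta F|^2+r|J|^2\big)\ge c|\zeta|V,\qquad |P|\le|\zeta F|V^{1/2}\le V,\qquad |V'|\le C|\zeta|V.$$

The function $P$ vanishes at $0$ and $1$, and its jump at $y$ has size at most $|\zeta F(y)|$. Therefore

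$$\int_0^1V\le C|F(y)|. \tag{17}$$

Also $\|F\|_\infty^2\le2\int|FF'|\le C|\zeta|^{-1}\int V$. It follows that $\|\zeta F\|_\infty\le C$.

On any subinterval $I$ of length $\min\{1,1/|\zeta|\}$, the oscillation of $J$ is then at most $C$. Moreover $|\int_IrJ|\le C|I|$, because this integral is the increment of $F$ over $I$, which is zero when $I=[0,1]$. Hence $|J|\le C$, and so $V\le C$.

On $(0,y)$ we have $P\ge0$ and $P'\ge c|\zeta|P$, so $P(x)\le Ce^{-c|\zeta|(y-x)}$. For $x<y-1/|\zeta|$,

$$V(x)\le C|\zeta|\int_x^{x+1/|\zeta|}V\le CP(x+1/|\zeta|).$$

The same argument applies to the right of $y$. This proves (15).

For (16), note that one of $|J(y\pm)|$ is at least $1/2$. Thus $V\ge c$ on an interval of length $d$, and (17) gives $|F(y)|\ge cd$. This settles $x=y$. For $x<y$,

$$|\zeta F(x)|V(x)^{1/2}\ge P(x)\ge c|\zeta|\int_{x-d}^xV\ge c|\zeta|d\,V(x).$$

Hence $|F(x)|\ge cd\,V(x)^{1/2}\ge cd\,e^{-C|\zeta|(y-x)}|\zeta F(y)|$. The case $x>y$ is symmetric. ■

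## Appendix B: Proof of Theorem 1

*Reduction.* For two coefficients, put $\varepsilon_{kl}=\sup_{\omega\ne0}|(G-\tilde G)(x_k,x_l;i\omega)|$. For every realization of the inputs, Plancherel's theorem bounds the $L^2(0,T)$ norm of the difference of the drifts at node $k$ by $\sqrt T N^{-1}\sum_l\varepsilon_{kl}$. By Girsanov's theorem, under any feedback strategy the Kullback–Leibler divergence of the two laws satisfies

$$\mathrm{KL}\le\frac{T}{2\sigma^2}\sum_k\Big(\frac1N\sum_l\varepsilon_{kl}\Big)^2. \tag{18}$$

Let $r_0=2/(\theta_-+\theta_+)$, and consider the coefficients $r=r_0+\sum_a\pm\varphi_a$, where the smooth functions $\varphi_a$ have disjoint supports. Their reciprocals lie in $\Theta$ if the derivatives of the $\varphi_a$ of orders $0$ to $s$ are uniformly small enough. Suppose that changing one sign always gives $\mathrm{KL}\le1/2$. Then Assouad's lemma with Pinsker's inequality [17] yields

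$$\eta(X,T)\ge c\sum_a\|\varphi_a\|^2. \tag{19}$$

*Choice of intervals.* Call $a$ regular if, for every $D>0$, the interval $(a-D,a+D)$ contains at most $16ND$ nodes. Every other point is the center of an interval whose length is less than $1/(8N)$ times the number of nodes in it. By the Vitali covering lemma, those points have measure at most $3/8$.

The regular points in $[0,3/4]$ thus have measure at least $3/8$. For $h\le1/4$, a maximal $h$-separated subset $\mathcal A_h$ of them has at least $3/(16h)$ elements. The intervals $(a,a+h)$, $a\in\mathcal A_h$, are disjoint. For a fixed regular $a$, number the nodes by increasing distance $d_k$ from $a$. Then

$$d_k\ge k/(16N). \tag{20}$$

Fix a nonzero $\beta\in C_c^\infty(0,1)$, and let $\nu>0$ be a small constant.

*The polynomial term.* Take $h=\frac14(NT)^{-1/(2s+3)}$ and $\varphi_a(x)=\nu h^s\beta'((x-a)/h)$, and change the sign at $a$. By (14) and (15), $\varepsilon_{kl}\le C\nu h^{s+1}$ for all $k,l$.

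Call a node near if $d_k<2h$ and far otherwise. At most $32Nh$ nodes are near. If $k$ and $l$ are both far, then on $[a,a+h]$

$$|(J_{x_k}\tilde J_{x_l})'|\le C|\zeta|e^{-c|\zeta|(d_k+d_l)}\le\frac C{d_k+d_l}\le Cd_k^{-1/4}d_l^{-3/4}.$$

Since $\int\varphi_a=0$, it follows that $\varepsilon_{kl}\le C\nu h^{s+2}d_k^{-1/4}d_l^{-3/4}$.

By (20), both $\sum_ld_l^{-3/4}$ and $\sum_kd_k^{-1/2}$ are at most $CN$. Thus $N^{-1}\sum_l\varepsilon_{kl}$ is at most $C\nu h^{s+1}$ for near $k$, and at most $C\nu h^{s+2}d_k^{-1/4}$ for far $k$. Then (18) gives

$$\mathrm{KL}\le C\nu^2TNh^{2s+3}\le C\nu^2.$$

For small $\nu$, (19) gives $\eta(X,T)\ge ch^{2s}$, which is the first term.

*The logarithmic term.* Here vanishing moments of $\varphi_a$ are not enough, because they leave the nonlinear part of the response. As in [12], we find nearly indistinguishable media by a dimension argument. Ours is topological and uses the parametrization of sign functions from the Hobby–Rice theorem [18].

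**Lemma 2.** *For every integer $m\ge1$ there is $\varphi\in C_c^\infty(a,a+h)$ such that*

$$\|\varphi^{(j)}\|_\infty\le C\nu(h/m)^{s-j}\quad(0\le j\le s),\qquad \|\varphi\|^2\ge c\nu^2h(h/m)^{2s},$$

*and the coefficients $r_0+\varphi$ and $r_0-\varphi$ have the same matrices $\Psi_1,\dots,\Psi_m$ on $[a,a+h]$.*

*Proof.* For $\xi$ on the unit sphere of $\mathbb R^{4m+1}$, divide $[0,8m]$ into consecutive intervals of lengths $8m\xi_j^2$. Let $\chi_\xi$ equal $\operatorname{sgn}\xi_j$ on the $j$th interval. The numbers $b_p(\xi)=\int_{p-1}^p\chi_\xi$, $1\le p\le8m$, lie in $[-1,1]$ and are continuous and odd in $\xi$. Since $\chi_\xi$ has at most $4m$ jumps, at least $4m$ of them equal $\pm1$. With $h_1=h/(8m)$, put

$$\varphi_\xi(x)=\nu h_1^s\sum_{p=1}^{8m}b_p(\xi)\,\beta\Big(\frac{x-a}{h_1}-p+1\Big).$$

Every $\varphi_\xi$ satisfies the stated bounds. The map

$$\xi\mapsto\big(\Psi_j[r_0+\varphi_\xi]-\Psi_j[r_0-\varphi_\xi]\big)_{j=1}^m\in\mathbb R^{4m}$$

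is continuous and odd. By the Borsuk–Ulam theorem it has a zero. ■

Take $h=c_1/N$ with a small $c_1<1/16$, let $m=\lceil L\rceil+1$, and choose each $\varphi_a$ by Lemma 2. By (20), $[a,a+h]$ contains no node. When the sign at $a$ is changed, (12)–(15) give

$$|(G-\tilde G)(x_k,x_l;i\omega)|\le C\|\varphi_a\|_1\frac{(C|\zeta|h)^m}{m!}\,e^{C|\zeta|h-c|\zeta|(d_k+d_l)}.$$

For small $c_1$, the exponent is at most $-c|\zeta|(d_k+d_l)/2$. Using $t^m/m!\le e^t$ and (20), and decreasing $c_1$ once more, we obtain

$$\varepsilon_{kl}\le C\|\varphi_a\|_1\Big(\frac{Ch}{d_k+d_l}\Big)^m\le C\nu N^{-s-1}(k+l)^{-m}.$$

Since $m\ge2$, we have $\sum_k\big(\sum_l(k+l)^{-m}\big)^2\le C4^{-m}$. Also $4^{-m}\le e^{-L}\le N^{2s+4}/T$. Thus (18) gives

$$\mathrm{KL}\le C\nu^2TN^{-2s-4}4^{-m}\le C\nu^2.$$

For small $\nu$, (19) gives $\eta(X,T)\ge c(Nm)^{-2s}\ge c(NL)^{-2s}$. Averaging the two lower bounds proves the theorem. ■

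## Appendix C: Error of Algorithm 1

By (4), the average at node $k$ in experiment $p$ equals $F_p(x_k)+O(e^{-cT})$ plus Gaussian noise of variance $4\sigma^2/T$. The noise is independent across nodes.

Consider a block outside the heated fifth. There $F_p'$ is a bounded constant multiple of $r$. A Taylor polynomial of degree $s$ therefore approximates $F_p$ within $Ch^{s+1}$, and its derivative approximates $F_p'$ within $Ch^s$.

The block contains $n\asymp Nh$ equispaced nodes, with $n\ge s+1$. Among them are $\lfloor n/(s+1)\rfloor$ disjoint groups of $s+1$ nodes with mutual distances at least $ch$. Lagrange interpolation on each group shows that every polynomial $\pi$ of degree at most $s$ satisfies, on the block,

$$\|\pi\|_\infty^2+h^2\|\pi'\|_\infty^2\le\frac Cn\sum_k\pi(x_k)^2.$$

Apply this to the difference between $\hat F_p$ and the Taylor polynomial. Since least squares is an orthogonal projection of rank $s+1$,

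$$\mathbb E\|\hat F_p'-F_p'\|_\infty^2\le C\Big(h^{2s}+\frac{e^{-cT}}{h^2}+\frac1{NTh^3}\Big)\le Ch^{2s}$$

on the block. The last step uses the choice of $h$ and $e^{-c\log^2N}\le CN^{-2s-2}$.

By (3), $Q$, $Q-\alpha_1$ and $\alpha_2$ are bounded above and below by positive constants. All denominators in $\rho_1$, $\rho_2$ and (7) are thus bounded away from zero. Let $\epsilon$ be the sum over $p$ of the $L^2$ errors of $\hat F_p'$ outside the fifth heated in experiment $p$. If $\epsilon\le c$, then (7) gives $\|\hat r-r\|\le C\epsilon$. Otherwise the same bound follows from the clipping. Hence $\mathbb E\|\hat\theta-\theta\|^2\le Ch^{2s}$, which is the upper bound in Theorem 2(b). ■

## Appendix D: Proof of Theorem 3

Put $u=r-\tilde r$ and abbreviate $S_{kl}=S(y_k,y_l;\lambda)$. We continue the data to negative $\lambda$, where (5) describes waves, and recover a Fourier transform of $u$. The constants $C$ are independent of $c_0$ until $c_0$ is fixed in the last step.

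*Step 1: Extrapolation.* We use polynomial extrapolation of analytic functions; compare [19]. By (12), $|S_{kl}-\tilde S_{kl}|\le\|u\|e^{C|\lambda|^{1/2}}$. For $|\lambda|\le M^2$, the sum of the moduli of the Lagrange basis polynomials for $\lambda_1,\dots,\lambda_K$ is at most

$$\sum_{j=1}^K\frac{(2K)^{K-1}}{(j-1)!(K-j)!}=\frac{(4K)^{K-1}}{(K-1)!}\le e^{4K}.$$

Hermite's formula on the circle of radius $5M^2$ bounds the interpolation remainder by $\frac54\,2^{-K}e^{CM}\|u\|$. For sufficiently large $C_1$, therefore,

$$\sup_{|\lambda|\le M^2}|S_{kl}-\tilde S_{kl}|\le\mathcal D_1:=e^{4K}\mathcal D+e^{-M}\|u\|. \tag{21}$$

*Step 2: Traveling waves.* Let $\zeta=i\kappa$ with $\kappa\ne0$ real. We use the wave variables of inverse scattering [20]:

$$\tau(y)=\int_{y_2}^y\sqrt r,\qquad \gamma=\frac{r'}{4r},\qquad w_\pm=e^{\mp i\kappa\tau}\big(r^{1/4}J\pm r^{-1/4}\zeta F\big).$$

They satisfy $w_\pm'=\gamma e^{\mp2i\kappa\tau}w_\mp$. By Gronwall's inequality, $\|\Psi(i\kappa)\|\le C$ on every subinterval. Since $F'=rJ$, we also have $|S_{kl}(-\kappa^2)|\le C$.

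Take the solution with $(w_+,w_-)(y_2)=(1,0)$. Let $W(y)$ be the sum of the norms of $w_+(y)-1$ and $w_-(y)$ in $L^2([-M,M],d\kappa)$. By Plancherel's theorem, $\int_{y_2}^y\gamma e^{2i\kappa\tau}$ has $L^2(d\kappa)$ norm at most $Cc_0$. Hence $W(y)\le Cc_0+\int_{y_2}^y|\gamma|W$, and so $W\le Cc_0$. It follows that

$$J=\tfrac12r^{-1/4}e^{i\kappa\tau}(1+\varrho),\qquad |\varrho|\le C,\qquad \|\varrho(y,\cdot)\|_{L^2(-M,M)}\le Cc_0.$$

Choose $\tilde J$ in the same way. Define $\psi$ on the interval $[0,(\tau+\tilde\tau)(y_3)]$ by

$$\psi\big(\tau(y)+\tilde\tau(y)\big)=\frac{u\,(r\tilde r)^{-1/4}}{\sqrt r+\sqrt{\tilde r}}(y),$$

extend it by zero, and put $\mathcal F\psi(\kappa)=\int\psi(\xi)e^{i\kappa\xi}d\xi$. By Minkowski's inequality, $4\int_{y_2}^{y_3}uJ\tilde J$ differs from $\mathcal F\psi$ by at most $Cc_0\|u\|$ in $L^2(-M,M)$.

From now on $\Phi$ and $\Psi$ refer to $[y_2,y_3]$. With $\mathcal B=\{\kappa:1/M\le|\kappa|\le M\}$, identity (13) gives

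$$\|\mathcal F\psi\|_{L^2(\mathcal B)}\le Cc_0\|u\|+C\sqrt M\,\sup_{\kappa\in\mathcal B}\frac{\|\Psi-\tilde\Psi\|}{|\kappa|}. \tag{22}$$

*Step 3: Recovery of the transfer matrix.* Let $\kappa\in\mathcal B$, and let $\Phi^L,\Phi^R$ be the transfer matrices of $[y_1,y_2]$ and $[y_3,y_4]$. Since $|\kappa|\delta\le c_0$, the series in Appendix A gives $S_{12},S_{34}\asymp\delta$ for small $c_0$. By (12), these two quantities change by at most $C\delta\|u\|_\infty$ when $r$ is replaced by $\tilde r$. The diagonal entries of $\Phi^L$ and $\Phi^R$ are $1+O(\kappa^2\delta^2)$, and they change by at most $C\kappa^2\delta^2\|u\|_\infty$. Thus both

$$e_L=\frac{\Phi^L_{22}-1}{S_{12}}\qquad\text{and}\qquad e_R=\frac{\Phi^R_{11}-1}{S_{34}}$$

satisfy

$$|e_\bullet|\le C\kappa^2\delta,\qquad |e_\bullet-\tilde e_\bullet|\le C\kappa^2\delta\|u\|_\infty. \tag{23}$$

Composition of transfer matrices gives

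$$\begin{bmatrix}S_{13}&S_{23}\\S_{14}&S_{24}\end{bmatrix}=\begin{bmatrix}1&0\\\Phi^R_{11}&S_{34}\end{bmatrix}\Phi\begin{bmatrix}S_{12}&0\\\Phi^L_{22}&1\end{bmatrix}.$$

With $U(t)=\left[\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right]$, this can be rewritten as

$$\mathcal O:=\begin{bmatrix}1&0\\1&S_{34}\end{bmatrix}^{-1}\begin{bmatrix}S_{13}&S_{23}\\S_{14}&S_{24}\end{bmatrix}\begin{bmatrix}S_{12}&0\\1&1\end{bmatrix}^{-1}=U(e_R)\,\Phi\,U(e_L).$$

Each entry of $\mathcal O$ is a polynomial in the bounded quantities $S_{kl}$, divided by $S_{12}S_{34}$. Hence (21) gives $\|\mathcal O-\tilde{\mathcal O}\|\le C\delta^{-3}\mathcal D_1$. Moreover,

$$\Psi=U(-e_R/\zeta)\,\big(\Lambda\mathcal O\Lambda^{-1}\big)\,U(-e_L/\zeta).$$

The outer factors and their inverses are bounded by (23). The middle factor is then bounded because $\Psi$ is. Conjugation by $\Lambda$ increases norms by a factor of at most $M$. Comparing the three factors one at a time, we obtain

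$$\frac{\|\Psi-\tilde\Psi\|}{|\kappa|}\le CM^2\delta^{-3}\mathcal D_1+C\delta\|u\|_\infty,\qquad\kappa\in\mathcal B. \tag{24}$$

*Step 4: The remaining frequencies.* On $|\kappa|<1/M$, the $L^2$ norm of $\mathcal F\psi$ is at most $CM^{-1/2}\|u\|$. On $|\kappa|>M$, integration by parts over the support interval of $\psi$ bounds it by $CM^{-1/2}\|u\|_\infty+CM^{-1}\|u'\|$. Outside $[y_2,y_3]$, the $L^2$ norm of $u$ is at most $2\sqrt\delta\|u\|_\infty$. Inside, it is comparable to $\|\mathcal F\psi\|_{L^2(\mathbb R)}$. Combining these bounds with (22) and (24) gives

$$\|u\|\le Cc_0\|u\|+CM^{-1/2}\|u\|_\infty+CM^{-1}\|u'\|+CM^3\delta^{-3}\big(e^{4K}\mathcal D+e^{-M}\|u\|\big).$$

Fix $c_0$ so that the first term is at most $\|u\|/4$. Since $\|u\|_\infty^2\le\|u\|^2+2\|u\|\|u'\|$, Young's inequality bounds the second term by $(\frac18+CM^{-1/2})\|u\|+CM^{-1}\|u'\|$. Finally, choose $M_0$ so large that the multiples of $\|u\|$ on the right sum to at most $\|u\|/2$. Absorbing them into the left-hand side proves (10). ■

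## Appendix E: Error of Algorithm 2

*Proof of (11).* Put $\Gamma_{kl}(j)=G(x_k,x_l;i\omega_j)/H$. In a slot $\mathcal T_{j,p}$ that begins at time $t_0$, inequality (4) gives

$$f(x_k,t)=\frac1N\sum_{l'=1}^N\operatorname{Re}\Big[G(x_k,x_{l'};i\omega_j)e^{i(\omega_jt+2\pi l'p/N)}\Big]+O\big(e^{-c(t-t_0)}\big).$$

Insert this into $\hat\Gamma_{kl}(j)$. By orthogonality in $p$, the positive-frequency terms contribute exactly $\Gamma_{kl}(j)$. We may assume $M^2\ge K$, so that $1\le|\lambda_j|\le M^2$ and $\omega_j\ge1$. The negative-frequency terms and the transient then contribute $O(1)$ to each slot integral.

The bias is therefore at most $CN^2K/(TH)$, and the variance is $4\sigma^2N^2K/(TH^2)$. Let $\epsilon$ be the largest of the $16K$ errors $|\hat\Gamma_{kl}(j)-\Gamma_{kl}(j)|$ in a given cell. For $T\ge N^2$,

$$\mathbb E\,\epsilon^2\le CK^3N^4/T. \tag{25}$$

Lemma 1 with $d=\delta H$ gives $e^{-CM}\le|\Gamma_{kl}(j)|\le C$ within a cell. By (6) and rescaling, the true rescaled coefficient $r\in\mathcal R$ satisfies

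$$S_r(y_k,y_l;\lambda_j)=\frac{\Gamma_{kk}\Gamma_{ll}-\Gamma_{kl}^2}{\Gamma_{kl}}.$$

Consequently

$$\max_{j,\ k<l}\big|\hat S_{kl}(j)-S_r(y_k,y_l;\lambda_j)\big|\le e^{CM}\epsilon. \tag{26}$$

Indeed, when $\epsilon$ is at most half the lower bound on $|\Gamma_{kl}|$, this follows by comparing the two quotients. Otherwise it follows from the projection in step 3 of the algorithm, since the disc has radius at most $e^{CM}$ by (12).

By (9) and (26), the pair $(r,\hat r)$ has $\mathcal D\le2e^{CM}\epsilon$. For $u=r-\hat r$ we have $\|u^{(s)}\|\le2R_1H^s$, and the Gagliardo–Nirenberg inequality gives

$$\|u'\|\le C\big(\|u\|+\|u\|^{1-1/s}\|u^{(s)}\|^{1/s}\big).$$

Substituting this into (10) and using Young's inequality, with $M_0$ large enough, we obtain

$$\|u\|\le C(H/M)^s+e^{CM}\epsilon.$$

The squared error on $[0,1]$ is the average over cells of the rescaled squared errors. Taking expectations and using (25) proves (11). ■

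*Proof of Corollary 1.* Run steps 1–3 of Algorithm 2. Among the polynomials in $\Theta$ of degree less than $N_b$, choose $\hat\theta$ to minimize the sum over cells of the squared misfits in (9). By the triangle inequality and (26), the cell average of $\mathcal D^2$ is at most $e^{CM}\bar\epsilon^{\,2}$, where $\bar\epsilon^{\,2}$ is the cell average of $\epsilon^2$.

Let $u=1/\theta-1/\hat\theta$ on the whole interval. Squaring (10) and averaging over cells gives

$$\|u\|^2\le C(NM)^{-2}\|u'\|^2+e^{CM}\bar\epsilon^{\,2}.$$

The $L^2$ Markov inequality states that $\|\pi'\|\le CN_b^2\|\pi\|$ for polynomials of degree less than $N_b$. Since $u=(\hat\theta-\theta)/(\theta\hat\theta)$ and the members of $\Theta$ are uniformly Lipschitz, it yields $\|u'\|\le CN_b^2\|u\|$. Take $M=M_0+C'N_b^2/N$ with $C'$ large enough to absorb the first term on the right. The claim then follows from (25). ■
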